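# On a Short Proof of the Posterior Representation of the Expected Information Gain Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based Bayesian experimental design (BED) needs a usable formula for the gradient of the expected information gain (EIG). Ao and Li (2024) expressed this gradient as a posterior expectation of the pathwise likelihood score. The proofs known to us differentiate a nested expectation in two stages and pass through the score of the intractable marginal likelihood. The purpose of this work is to remove that step. Specifically, the inequality $\log x\le x-1$ bounds the increment of the marginal entropy by a non-nested expectation that is exact at the current design. The representation is the first-order condition at the point of contact. We also give explicit regularity conditions, and a short proof of Ao and Li's error rate for sample-reuse nested Monte Carlo under a weaker hypothesis.

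## 1 Introduction

An experimenter with a limited budget has to decide which measurements are worth taking. BED ranks the candidates by their EIG, the mutual information between the unknown parameters and the data. For continuous designs the natural optimizer is stochastic gradient ascent, which needs the gradient of the EIG in the form of an expectation.

The obstacle is the entropy of the marginal distribution of the data, which is the expectation of the logarithm of another expectation. The main theorem of Ao and Li (2024), their Theorem 1, represents the gradient of this entropy using only posterior samples and derivatives of the likelihood. Their formula for the EIG gradient and both of their estimators follow from it.

In this paper we prove that theorem by removing the logarithm before differentiating. Once the logarithm is replaced by its tangent line, the two expectations merge into one, which is linear in the likelihood. A function and a bound that touches it have the same gradient at the point of contact, and this gives the theorem. The marginal likelihood is never differentiated, and one exchange of derivative and integral replaces two nested ones. The prior and the noise model are general, and the likelihood may vanish.

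Two supplements follow, and the main proof depends on neither. The first concerns regularity, which the original statement leaves implicit. The second shortens the longest proof in Ao and Li's paper, that of their $O(1/M)$ mean squared error bound.

### Related Work

Ao and Li (2024) first prove Fisher's identity for the marginal score along the sampling path, following Brehmer et al. (2020), and then insert it into the differentiated entropy. The shortest earlier proof known to us is that of Goda et al. (2022, Proposition 2.4). It assumes a strictly positive likelihood and uses the same two exchanges, joined by the chain rule. Iollo et al. (2025) pointed out that the two formulas are equivalent. Related expressions involving the marginal score appear in Wadayama (2025) and Phillips, Kerrigan and Rainforth (2026). In information theory, Palomar and Verdú (2007) gave posterior representations of the derivative of mutual information, and Han and Song (2014) differentiated along sampling paths of Gaussian channels.

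Our ingredients are classical. The tangent bound for the logarithm underlies the variational bounds on mutual information in Poole et al. (2019). Reading a gradient from a touching bound is the idea of the envelope theorem (Milgrom and Segal 2002), and is familiar from the EM algorithm (Dempster, Laird and Rubin 1977). The EM decomposition of the log-likelihood is also used in Theorem 2(B). Our contribution is to take the tangent along the sampling path, where it proves the representation directly.

In the analysis of sample reuse, we borrow the symmetrization from Foster et al. (2020) and Ao and Li (2024), and the subsample averaging from Burda, Grosse and Salakhutdinov (2016). Separating the diagonal term of the inner average is standard in soft covering arguments (Cuff 2013).

## 2 Preliminary Knowledge

### Problem Formulation

At a design $\mu\in\mathcal D\subset\mathbb R^d$, the observation is $y=g(\theta,\epsilon,\mu)$, where $\theta\sim\pi_\theta$ and $\epsilon\sim\pi_\epsilon$ are independent. Write $l(y|\theta,\mu)$ for the likelihood, $p(y|\mu)$ for the marginal likelihood and $q(\theta'|y,\mu)$ for the posterior. The EIG is

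$$U(\mu)=\mathbb E[\ell_\mu]+H(\mu),\qquad \ell_\mu=\log l(g(\theta,\epsilon,\mu)|\theta,\mu),\tag{1}$$

where $H(\mu)$ is the entropy of $p(\cdot|\mu)$.

### Notation and Conventions

Let $\theta'\sim\pi_\theta$ be independent of $(\theta,\epsilon)$. The symbol $\mathbb E$ averages over all three variables, and $\mathbb E'$ over $\theta'$ alone. Put

$$L_\mu=l(g(\theta,\epsilon,\mu)|\theta',\mu),\qquad P_\mu=\mathbb E'[L_\mu]=p(g(\theta,\epsilon,\mu)|\mu).$$

Since $g(\theta,\epsilon,\mu)$ has density $p(\cdot|\mu)$, we have $0<P_\mu<\infty$ a.s. and $H(\mu)=-\mathbb E[\log P_\mu]$. By Bayes' rule, expectation under $\pi_\theta(\theta)\pi_\epsilon(\epsilon)q(\theta'|g(\theta,\epsilon,\mu),\mu)$ is

$$\mathbb E_\mu[F]=\mathbb E[F\,L_\mu/P_\mu].\tag{2}$$

Fix an interior design $\lambda$ and write $h=\mu-\lambda$. We assume that $H$ is finite near $\lambda$ and that $\mu\mapsto L_\mu$ is a.s. differentiable at $\lambda$. The pathwise score is the total derivative

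$$S=\nabla_\lambda\log l(g(\theta,\epsilon,\lambda)|\theta',\lambda),$$

with $S=0$ where $L_\lambda=0$. Inequalities in our hypotheses are required a.s. for each $\mu$ in a fixed neighbourhood of $\lambda$. Limits as $h\to0$ are taken along arbitrary sequences.

## 3 Posterior Expected Representations via a Tangent Bound

In this section we derive the representation from one inequality. All proofs are in Appendix A.

**Lemma 1.** *For any two designs $\lambda,\mu$ of finite entropy,*

$$H(\lambda)-H(\mu)\le \mathbb E\Big[\frac{L_\mu-L_\lambda}{P_\lambda}\Big].\tag{3}$$

Both sides vanish at $\mu=\lambda$, and on the right only the likelihood depends on $\mu$. To differentiate the right side under the expectation, we use the usual domination condition

$$|L_\mu-L_\lambda|\le K\,P_\lambda\,|h|\quad\text{for some }K\text{ with }\mathbb E[K]<\infty.\tag{R}$$

Equating the gradients of the two sides of (3) gives the main theorem.

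**Theorem 1** (Ao and Li 2024, Theorem 1). *Under (R), the gradient of the entropy, whenever it exists, is*

$$\nabla_\lambda H(\lambda)=-\mathbb E_{\pi_\theta(\theta)\pi_\epsilon(\epsilon)q(\theta'|g(\theta,\epsilon,\lambda),\lambda)}\big[\nabla_\lambda\log l(g(\theta,\epsilon,\lambda)|\theta',\lambda)\big].\tag{4}$$

*It does exist if (R) also holds with $P_\mu$ in place of $P_\lambda$.*

Adding the tractable term of (1) gives the EIG gradient.

**Corollary 1** (Ao and Li 2024, Corollary 1). *Suppose that (4) holds. Suppose also that $\ell_\mu$ is integrable and a.s. differentiable at $\lambda$, with $|\ell_\mu-\ell_\lambda|\le K_0|h|$ for an integrable $K_0$. Then*

$$\nabla_\lambda U(\lambda)=\mathbb E_\lambda\big[\nabla_\lambda\log l(g(\theta,\epsilon,\lambda)|\theta,\lambda)-\nabla_\lambda\log l(g(\theta,\epsilon,\lambda)|\theta',\lambda)\big].$$

### Regularity Conditions

Ao and Li exchange derivatives and integrals without stating conditions. Under that convention, (3) and the first-order condition are the entire proof. Some condition is nevertheless necessary, as the first example in Section 5 shows.

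Part (A) of the next theorem shows that choosing (R) costs no generality. Its two bounds are the ones that justify the two exchanges of the original proof by dominated convergence, and truncation reduces this case to Theorem 1. Part (B) is an additional criterion whose bound does not involve the marginal likelihood.

**Theorem 2.** *The entropy is differentiable at $\lambda$, and (4) holds, under either of the following conditions.*

*(A) We have $\mathbb E_\lambda|S|<\infty$ and*

$$|L_\mu-L_\lambda|\le k|h|,\qquad|\log P_\mu-\log P_\lambda|\le c|h|,$$

*where $\mathbb E'[k]<\infty$ a.s. and $c=c(\theta,\epsilon)$ is integrable.*

*(B) We have $L_\mu>0$ and*

$$|\log L_\mu-\log L_\lambda|\le\big(a(\theta,\epsilon)+b(\theta')\big)|h|,$$

*where $a,b\ge0$ are integrable.*

## 4 Estimating the EIG with Sample Reuse

The estimator BEEG-AP of Ao and Li is the gradient of the sample-reuse nested Monte Carlo estimator of Huan and Marzouk (2013),

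$$\widehat U^M=\frac1M\sum_{i=1}^M\log\frac{l(y_i|\theta_i,\lambda)}{\frac1M\sum_{j=1}^M l(y_i|\theta_j,\lambda)},\qquad y_i=g(\theta_i,\epsilon_i,\lambda).$$

Here the pairs $(\theta_i,\epsilon_i)$ are independent draws from $\pi_\theta\pi_\epsilon$. In this section we assume only that the mutual information $U(\lambda)$ is finite. Let

$$\chi^2=\mathbb E[(L_\lambda/P_\lambda)^2]-1$$

be the chi-square divergence of the joint law of $(\theta,y)$ from the product of its marginals.

**Theorem 3.** *For every $M\ge1$:*

1. $\mathbb E[\widehat U^M]\le\mathbb E[\widehat U^{M+1}]\le U(\lambda)$.
2. $\mathbb E[(\widehat U^M-U(\lambda))^2]\le4\chi^2/M$.

Part 1 is Theorem 2 of Ao and Li. Part 2 contains their Theorem 3, which gives the rate $O(1/M)$ when $0<C_1\le L_\lambda\le C_2$ a.s. Indeed, $L_\lambda/P_\lambda$ then has mean one and is at most $C_2/C_1$, so $\chi^2\le C_2/C_1-1$. Their lower bound on the likelihood excludes Gaussian noise, whereas finiteness of $\chi^2$ does not.

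## 5 Examples

### A Model Where the Formula Fails

Let $y=\mu\theta+\epsilon$, with $\theta,\epsilon$ uniform on $(0,1)$ and $0<\mu<1$. Then $L_\mu=\mathbf 1\{0<\epsilon+\mu(\theta-\theta')<1\}$ is a.s. constant near $\lambda$, so the right side of (4) is zero. However, the marginal density is a trapezoid, and

$$H(\mu)=-2\mu\int_0^1u\log u\,du=\mu/2.$$

Thus (4) can fail even when both sides are defined.

### Models with Gaussian Noise

Consider observations with coordinates

$$y_j=f_j(\theta,\mu)(1+\sigma_1\epsilon_{1j})+\sigma_2\epsilon_{2j},$$

where the noises are independent standard Gaussians, $\sigma_1\ge0$ and $\sigma_2>0$. Suppose that $f$ is a.s. differentiable at $\lambda$ and that, for some $B(\theta)\ge1$,

$$|f(\theta,\mu)|\le B(\theta),\qquad |f(\theta,\mu)-f(\theta,\lambda)|\le B(\theta)|h|.\tag{5}$$

If $\mathbb E[B^3]<\infty$, then Theorem 2(B) and Corollary 1 apply. This covers the linear regression and pharmacokinetic models of Ao and Li. If $\sigma_1=0$ and $B$ is constant, then both forms of (R) hold and $\chi^2<\infty$. Appendix B verifies these claims.

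## 6 Conclusion

The posterior representation of the EIG gradient is the first-order condition for the tangent bound (3). The earlier proofs were already short, and the saving is in their structure: the lemma on the marginal score and one of the two exchanges of limits are no longer needed. When the existence of the gradient must also be proved, the same bound is used a second time with the designs swapped. For sample reuse, two moment computations give an explicit error bound that also covers Gaussian noise.

## Appendix A: Proofs of Results

### The Main Theorem

**Proof of Lemma 1.** By $\log x\le x-1$, and because $P_\lambda$ does not involve $\theta'$,

$$H(\lambda)-H(\mu)=\mathbb E\Big[\log\frac{P_\mu}{P_\lambda}\Big]\le\mathbb E\Big[\frac{P_\mu-P_\lambda}{P_\lambda}\Big]=\mathbb E\Big[\frac{L_\mu-L_\lambda}{P_\lambda}\Big].\qquad\square$$

**Proof of Theorem 1.** Inequality (3) is an equality at $\mu=\lambda$, so its two sides have the same gradient there. By (R) and dominated convergence, this reads

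$$-\nabla H(\lambda)=\mathbb E[\nabla L_\lambda/P_\lambda]=\mathbb E[S\,L_\lambda/P_\lambda]=\mathbb E_\lambda[S],$$

which is (4). The identity $\nabla L_\lambda=SL_\lambda$ also holds where $L_\lambda=0$, since a zero of a nonnegative function is a minimum.

For the existence statement, swap the designs in (3) to get

$$\mathbb E\Big[\frac{L_\mu-L_\lambda}{P_\mu}\Big]\le H(\lambda)-H(\mu)\le\mathbb E\Big[\frac{L_\mu-L_\lambda}{P_\lambda}\Big].$$

Averaging (R) over $\theta'$ gives $P_\mu\to P_\lambda$ a.s. Both integrands are bounded by $K|h|$ in absolute value, so both ends equal $h\cdot\mathbb E_\lambda[S]+o(|h|)$ by dominated convergence. $\square$

**Proof of Corollary 1.** Dominated convergence gives $\nabla\mathbb E[\ell_\lambda]=\mathbb E[\nabla\ell_\lambda]$. This equals $\mathbb E_\lambda[\nabla\ell_\lambda]$ because $\ell_\lambda$ does not involve $\theta'$. Add (4) and use (1). $\square$

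### The Supplementary Results

**Proof of Theorem 2(A).** The events $A_n=\{c\le n,\ \mathbb E'[k]\le nP_\lambda\}$ increase to an event of probability one. They do not involve $\theta'$, so the proofs of Lemma 1 and Theorem 1 remain valid with $\mathbf 1_{A_n}$ inserted in every expectation.

On $A_n$ we have $P_\mu\ge e^{-n}P_\lambda$ for $|h|\le1$. Both forms of (R) therefore hold there with $K=e^nk/P_\lambda$, and $\mathbb E[K\mathbf 1_{A_n}]\le ne^n$. Hence

$$\mathbb E[\mathbf 1_{A_n}\log(P_\mu/P_\lambda)]=h\cdot\mathbb E_\lambda[\mathbf 1_{A_n}S]+o(|h|).$$

Using $|\log(P_\mu/P_\lambda)|\le c|h|$ on the complement, we obtain

$$\limsup_{h\to0}\frac{|H(\lambda)-H(\mu)-h\cdot\mathbb E_\lambda[S]|}{|h|}\le\mathbb E_\lambda\big[(c+|S|)\mathbf 1_{A_n^c}\big].$$

The right side tends to zero as $n\to\infty$. $\square$

**Proof of Theorem 2(B).** Under every $\mathbb E_\mu$, the pair $(\theta,\epsilon)$ has law $\pi_\theta\pi_\epsilon$. Also $\theta'$ has law $\pi_\theta$, because the posterior averages to the prior. Thus functions of $(\theta,\epsilon)$ alone, or of $\theta'$ alone, have the same mean under $\mathbb E_\mu$ as under $\mathbb E$.

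Put $r_\mu=L_\mu/P_\mu$, $X=\log(L_\mu/L_\lambda)$ and $\Delta=H(\lambda)-H(\mu)$. Since $\log(r_\mu/r_\lambda)=X-\log(P_\mu/P_\lambda)$,

$$\Delta-\mathbb E_\lambda[X]=\mathbb E\Big[r_\lambda\log\frac{r_\lambda}{r_\mu}\Big],\qquad \mathbb E_\mu[X]-\Delta=\mathbb E\Big[r_\mu\log\frac{r_\mu}{r_\lambda}\Big].\tag{A.1}$$

Pinsker's inequality (Cover and Thomas 2006) states that $\mathbb E[r\log(r/s)]\ge\frac12(\mathbb E|r-s|)^2$ for probability densities $r,s$. So the sum $J=\mathbb E[(r_\mu-r_\lambda)X]$ of the two quantities in (A.1) satisfies

$$0\le\Delta-\mathbb E_\lambda[X]\le J,\qquad \mathbb E|r_\mu-r_\lambda|\le\sqrt J.$$

Dominated convergence gives $\mathbb E_\lambda[X]=h\cdot\mathbb E_\lambda[S]+o(|h|)$, so it remains to prove $J=o(|h|)$.

Let $\tau_n=\mathbb E[(a-n)_++(b-n)_+]$. From $|X|\le|h|\,(2n+(a-n)_++(b-n)_+)$ we get

$$J\le2|h|\,(n\sqrt J+\tau_n).$$

The choice $n=0$ shows that $J\to0$. It follows that $\limsup_{h\to0}J/|h|\le2\tau_n$ for every $n$, and $\tau_n\to0$. $\square$

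**Proof of Theorem 3.** Put $w_{ij}=l(y_i|\theta_j,\lambda)/p(y_i|\lambda)$ and $R_i=\frac1M\sum_jw_{ij}$. The $R_i$ are a.s. positive and identically distributed, $U(\lambda)=\mathbb E[\log w_{11}]$, and

$$\widehat U^M-U(\lambda)=\frac1M\sum_{i}\big(\log w_{ii}-U(\lambda)\big)-\frac1M\sum_i\log R_i.\tag{A.2}$$

Let $\widetilde{\mathbb E}$ refer to the law under which $y_1\sim p(\cdot|\lambda)$ is independent of $\theta_1,\dots,\theta_M$. The true law of these variables has density $w_{11}$ with respect to it. Under $\widetilde{\mathbb E}$ the $w_{1j}$ are exchangeable with mean one, so for measurable $\varphi\ge0$,

$$\mathbb E[\varphi(R_1)]=\widetilde{\mathbb E}[w_{11}\varphi(R_1);\,R_1>0]=\widetilde{\mathbb E}[R_1\varphi(R_1);\,R_1>0].\tag{A.3}$$

*Part 1.* Apply (A.3) to the positive and negative parts of the logarithm. With (A.2), this gives

$$U(\lambda)-\mathbb E[\widehat U^M]=\widetilde{\mathbb E}[R_1\log R_1].$$

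The right side is nonnegative by Jensen's inequality. A mean of $M+1$ terms is the average of its leave-one-out means, so by convexity of $x\log x$ the right side is also nonincreasing in $M$.

*Part 2.* Equation (A.3) gives $\mathbb E[1/R_1]\le1$. Also $\mathbb E[w_{11}]=\widetilde{\mathbb E}[w_{11}^2]=1+\chi^2$ and $\mathbb E[w_{1j}]=1$ for $j\ne1$, so $\mathbb E[R_1]=1+\chi^2/M$. Since $t^2\le e^t+e^{-t}-2$,

$$\mathbb E[(\log R_1)^2]\le\mathbb E[R_1]+\mathbb E[1/R_1]-2\le\chi^2/M.$$

By the triangle inequality, the second average in (A.2) has $L^2$ norm at most $\sqrt{\chi^2/M}$. The case $M=1$ of the last display gives $\operatorname{Var}(\log w_{11})\le\chi^2$. The first average has independent centred terms, so it obeys the same bound. Add the two norms and square. $\square$

## Appendix B: Further Details of Examples

Below, $C$ denotes constants independent of $\theta,\theta',\epsilon$ and $\mu$.

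**Forward maps with $\mathbb E[B^3]<\infty$.** Each coordinate contributes to $\log L_\mu$ the term

$$\psi(y,u)=-\frac{(y-u)^2}{2v(u)}-\frac12\log(2\pi v(u)),\qquad v(u)=\sigma_1^2u^2+\sigma_2^2,$$

evaluated at $y=y_j$ and $u=f_j(\theta',\mu)$. The functions $1/v$ and $v'/v$ are bounded, so $|\psi|+|\nabla\psi|\le C(1+|y|+|u|)^2$.

Let $W=B(\theta)(1+|\epsilon|)+B(\theta')$. By (5), $y$ and $u$ are bounded by $CW$, and their increments from $\lambda$ to $\mu$ by $CW|h|$. The mean value theorem gives

$$|\log L_\mu-\log L_\lambda|\le CW^3|h|\le C\big(B(\theta)^3(1+|\epsilon|)^3+B(\theta')^3\big)|h|,$$

which is (B). The same estimates with $\theta'=\theta$ give the hypotheses on $\ell_\mu$ in Corollary 1. The entropy is finite because $-C\,\mathbb E'[W^2]\le\mathbb E'[\log L_\mu]\le\log P_\mu\le C$.

For linear regression with a Gaussian prior, take $B=C(1+|\theta|)$. The pharmacokinetic model has parameters $(k_a,k_e,V)$, dose $D$ and sampling times $t$, with

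$$f=\frac{Dk_a}{V}\int_0^te^{-k_e(t-s)-k_as}\,ds,\qquad \partial_tf=\frac{Dk_a}{V}e^{-k_at}-k_ef.$$

For bounded $t$ we may take $B=1+Ck_a(1+k_e)/V$, which has all moments under a log-normal prior.

**Bounded forward maps with additive noise.** Let $\phi$ be the standard Gaussian density and $\epsilon$ the additive noise vector. Up to a constant factor, $L_\mu=\phi(\epsilon+\delta_\mu)$, where $\delta_\mu=(f(\theta,\mu)-f(\theta',\mu))/\sigma_2$. By (5), $|\delta_\mu|\le C$ and $|\delta_\mu-\delta_\lambda|\le C|h|$.

For $\delta$ in a bounded set, the ratio $\phi(\epsilon+\delta)/\phi(\epsilon)$, its reciprocal and the norm of its $\delta$-gradient are all at most $e^{C(1+|\epsilon|)}$. After enlarging $C$, both forms of (R) hold with $K=e^{C(1+|\epsilon|)}$, and $L_\lambda/P_\lambda\le K$. Since $\mathbb E[K^2]<\infty$, we also have $\chi^2<\infty$.
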